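# Sharp Excess Loss Bounds for Distributed Mallows $C_L$ Averaging of Ridge Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed Mallows averaging combines ridge estimators from $K$ data subsets. We determine how far its loss can exceed that of the best weighted average when the error variances are known and the ridge parameters are non-random. For independent errors satisfying a fourth moment condition, with variances at most $\sigma^2$, the expected excess loss is at most $\sigma^2K^2+O(K)$. No assumption is made on the design, the mean or the partition, and the leading constant is exact. For sub-Gaussian errors with bounded densities and a common variance within each subset, the bound improves to order $\sigma^2K\min\{K,\log(K\kappa)\}$, where $\kappa\ge2$ bounds an index of dissimilarity among the subsets. A matching lower bound holds for every such $\kappa$ and all large $K$. For these errors, the oracle loss needed to guarantee asymptotic optimality therefore has the sharp threshold $K^2$ over all designs, and $K\log K$ over designs with a bounded index.

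Keywords: Asymptotic optimality, divide and conquer, Mallows model averaging, oracle inequality, ridge regression.

## 1. Introduction

Ridge regression (Hoerl and Kennard, 1970) is a standard remedy for collinear or numerous covariates. When the observations are stored on several machines, it is natural to compute a ridge estimator on each machine and average the results. Zhang et al. (2015) obtained minimax rates for the simple average of kernel ridge estimators, and Xu et al. (2019) studied its tuning. Dobriban and Sheng (2020) derived optimal weights in a high-dimensional random effects model.

Model averaging offers another way to choose the weights. Hansen (2007) and Wan et al. (2010) showed that the Mallows criterion is asymptotically optimal, in the sense that its loss divided by the smallest attainable loss tends to one. Zhang, Wan, Zou and You, hereafter ZWZY, applied this criterion to local ridge estimators. Their main theorem asserts asymptotic optimality under a moment condition, a similarity condition on the subsets, and a condition involving the risks of all local estimators. With four moments, the last condition forces the oracle risk to grow faster than $K^3$.

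The strongest related finite sample results concern the aggregation of affine estimators. Bellec (2018) competed with the best single candidate at a cost of order $\sigma^2\log K$ times the square of an operator norm bound. For orthogonal projections and four moments, Peng (2025) bounded the risk of Mallows averaging by $1+o(1)$ times the oracle risk plus a remainder of order $K^2$. Peng (2026, Theorem 2) proved that the expected excess loss of Mallows averaging is at most $C\sigma^2K$ for i.i.d. sub-Gaussian errors, where $C$ depends on a bound for the operator norms of the candidates.

These results do not settle the distributed problem. A local estimator is fitted on one subset and evaluated on all of them. Its operator norm is typically of order $\sqrt K$ even when the local designs are identical, and it can be arbitrarily large when they differ.

This paper finds the worst-case excess loss of the unmodified ZWZY estimator, with known variances and non-random ridge parameters.

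1. Under a fourth moment condition, the expected excess loss is at most $\sigma^2K^2+O(K)$ for every design. Neither the similarity condition nor the risks of the individual estimators are needed.
2. For sub-Gaussian errors with bounded densities that are homoscedastic within subsets, it is at most of order $\sigma^2K\log(e+\rho_N)$, where $\rho_N$ is the largest operator norm.
3. There are correctly specified normal models that attain $\sigma^2K^2$ asymptotically. Others attain the order $\sigma^2K\log K$ while satisfying the similarity condition. Thus the rate $K$ known for bounded operator norms fails for distributed ridge regression.

Section 2 describes the estimator, and Section 3 states the results. Section 4 compares them with the theorem of ZWZY through two examples. Section 5 contains final remarks, and Appendix A contains the proofs.

## 2. Local Ridge Estimators and Their Average

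### 2.1. Model and estimators

Let $Y=\mu+\varepsilon\in\mathbb R^N$, where the errors are independent with mean zero and covariance matrix $\Omega$. Write $\sigma^2$ for the largest error variance. The $N\times p$ design $X$ is fixed, and $\mu$ need not have the form $X\beta$.

The data are divided into $K\ge2$ subsets $\{Y_k,X_k\}$ of arbitrary sizes $N_k$, with corresponding blocks $\mu_k$, $\varepsilon_k$ and $\Omega_k$. For non-random $\lambda_k>0$, put

$$D_k=X_k^TX_k+N_k\lambda_kI_p,\qquad \hat\beta_k=D_k^{-1}X_k^TY_k,\qquad P_k=X_kD_k^{-1}X_k^T .$$

Let $A_k$ be the $N\times N$ matrix defined by $A_kY=X\hat\beta_k$, and let $A(a)=\sum_ka_kA_k$ for $a\in\mathbb R^K$. The weights range over the simplex $H=\{W\in[0,1]^K:\sum_kw_k=1\}$, whose $k$th vertex is $W_k^0$. The averaging estimator of $\mu$ is $\hat\mu(W)=A(W)Y$.

### 2.2. The global Mallows criterion

With $F_k=\mathrm{tr}(P_k\Omega_k)=\mathrm{tr}(A_k\Omega)$, the criterion of ZWZY is

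$$HC(W)=\|Y-\hat\mu(W)\|^2+2\sum_{k=1}^Kw_kF_k .$$

Let $\hat W$ be any measurable minimiser over $H$. Define the loss $L(W)=\|\hat\mu(W)-\mu\|^2$, the risk $R(W)=\mathbf EL(W)$, the oracle risk $\xi_N=\inf_HR(W)$, and the excess loss

$$\mathcal E_N=L(\hat W)-\inf_{W\in H}L(W).$$

Asymptotic optimality means that

$$\frac{L(\hat W)}{\inf_{W\in H}L(W)}\xrightarrow{p}1. \tag{1}$$

For matrices, $\|\cdot\|$ denotes the operator norm and $\|\cdot\|_F$ the Frobenius norm. Set

$$\rho_N=\max_k\|A_k\|,\qquad \kappa_N=\frac1{K^2}\sum_{k=1}^K\|A_k\|^2=\frac1K\sum_{k=1}^K\lambda_{\max}\Big(D_k^{-1}X_k^TX_kD_k^{-1}\frac{X^TX}{K}\Big),$$

so that $\rho_N^2\le K^2\kappa_N$. Theorem 1 of ZWZY asserts (1) when the errors have bounded moments of order $4G$, for an integer $G\ge1$, and

$$\kappa_N=O(1),\qquad K^2\xi_N^{-2G}\sum_{k=1}^KR^G(W_k^0)\to0. \tag{2}$$

## 3. Theoretical Results

### 3.1. Optimality for arbitrary designs

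We start from a standard consequence of strong convexity; see Bellec (2018, Section 4) and Peng (2026). Let $\mathcal A=\{a\in\mathbb R^K:\sum_k(a_k)_+\le1,\ \sum_k(-a_k)_+\le1\}$ and

$$\psi(a)=2\{\varepsilon^TA(a)Y-\mathrm{tr}(A(a)\Omega)\}-\|A(a)Y\|^2 .$$

**Lemma 1.** $\mathcal E_N\le\sup_{a\in\mathcal A}\psi(a)$.

Our conditions concern only the errors.

**Condition 1** There is a constant $\tau$ such that $\mathbf E\varepsilon_{k,i}^4\le\tau^2\mathbf E\varepsilon_{k,i}^2<\infty$ for all $k$ and $i$.

**Condition 2** $\varepsilon_{k,i}=\sigma_kg_{k,i}$, where $\sigma_k>0$, $\mathbf Eg_{k,i}^2=1$ and $\mathbf E\exp(g_{k,i}^2/M^2)\le2$ for a constant $M$.

**Condition 3** Each $g_{k,i}$ has a density bounded by $M$.

Condition 1 allows a different variance for every observation and implies $\sigma\le\tau$. It holds if the fourth moments are bounded and the variances are bounded away from zero. Condition 2 covers both covariance structures for which ZWZY implement their method. Normal errors with these structures satisfy all three conditions. In limit statements, $\sigma$, $\tau$ and $M$ stay bounded, while everything else may vary with $N$.

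**Theorem 1.** *Under Condition 1,*

$$\mathbf E\,\mathcal E_N\le\sigma^2K^2+9\tau^2K. \tag{3}$$

*In particular, (1) holds whenever $K^2/\inf_HL(W)\xrightarrow{p}0$.*

**Theorem 2.** *Under Conditions 2 and 3,*

$$\mathbf E\,\mathcal E_N\le C\sigma^2K\log(e+\rho_N), \tag{4}$$

*where $C$ depends only on $M$. In particular, (1) holds whenever $K\log(e+\rho_N)/\inf_HL(W)\xrightarrow{p}0$. Under Condition 2 alone, both statements hold with $\log^3(e+\rho_N)$ in place of $\log(e+\rho_N)$.*

If $\kappa_N$ is bounded, or grows polynomially in $K$, the bound (4) is $O(K\log K)$. Both theorems also bound $\mathbf EL(\hat W)-\xi_N$, since $\mathbf E\inf_HL(W)\le\xi_N$.

If the $F_k$ are replaced by arbitrary estimators $\hat F_k$, the proof of Lemma 1 shows that the bounds increase by at most $4\,\mathbf E\max_k|\hat F_k-F_k|$.

### 3.2. Non-random sufficient conditions

Let $b_k=A_k\mu-\mu$ and $v_k=\mathbf E\|A_k\varepsilon\|^2$. Independence gives $R(W)=\|\sum_kw_kb_k\|^2+\sum_kw_k^2v_k$. Let $\Pi$ be the orthogonal projection onto the span of $b_1,\dots,b_K$, and define

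$$v_k^*=\mathbf E\|(I-\Pi)A_k\varepsilon\|^2,\qquad \xi_N^*=\min_{W\in H}\Big\{\Big\|\sum_kw_kb_k\Big\|^2+\sum_kw_k^2v_k^*\Big\}.$$

Since $\Pi$ has rank at most $K$,

$$v_k^*\ge v_k-\sigma^2K\|A_k\|^2,\qquad \xi_N^*\ge\xi_N-\sigma^2\kappa_NK^3. \tag{5}$$

**Theorem 3.** *The optimality (1) holds in each of the following cases:*

*(i) Condition 1 holds and $(1+\kappa_N)K^2/\xi_N^*\to0$;*

*(ii) Conditions 2 and 3 hold and $\{K\log(e+\rho_N)+\rho_N^2\log K\}/\xi_N^*\to0$.*

Because $R(W_k^0)\ge\xi_N$, condition (2) with $G=1$ gives $K^3/\xi_N\to0$. By (5), it then implies the growth condition in (i). Under Condition 1, part (i) therefore contains the case $G=1$ of the theorem of ZWZY. Example 2 below shows that (2) is not sufficient for (1) when $G\ge2$.

### 3.3. Sharpness

For $2\le\kappa\le\infty$, let $\mathcal M(K,\kappa)$ be the class of models with $K$ subsets, $\mu=X\beta$, standard normal errors and $\kappa_N\le\kappa$. The sample sizes, $p$, $\beta$ and the positive ridge parameters are unrestricted. Write

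$$\Delta=K\min\{K,\log(K\kappa)\}.$$

**Theorem 4.** *(i) For every $K\ge4$,*

$$K^2-8K^{3/2}\le\sup_{\mathcal M(K,\infty)}\mathbf E\,\mathcal E_N\le K^2+27K .$$

*(ii) There are absolute constants $K_0$ and $C$ such that, for $K\ge K_0$ and $2\le\kappa\le\infty$,*

$$\Delta/80\le\sup_{\mathcal M(K,\kappa)}\mathbf E\,\mathcal E_N\le C\Delta .$$

*(iii) For $K$ and $\kappa$ as in (ii) and every $\ell\ge0$, some model in $\mathcal M(K,\kappa)$ satisfies $\ell-1\le\xi_N\le\ell+K+1$ and*

$$\mathbf P\Big\{\ell-1\le\inf_HL(W)\le\ell+5K,\ \ L(\hat W)\ge\ell+\Delta/30\Big\}\ge\frac12 .$$

Take $\ell$ in (iii) to be any fixed multiple of $\Delta$, and let $K\to\infty$. Since $K/\Delta\to0$, the optimality (1) fails along the resulting models. Conversely, Theorems 1 and 2 give (1) in these classes whenever $\inf_HL(W)/\Delta\to\infty$ in probability. In this sense $\Delta$ is the exact threshold.

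## 4. Two examples

**Example 1 (identical local designs).** Suppose that $X_k^TX_k$ and $N_k\lambda_k$ do not depend on $k$, and that $\Omega=\sigma^2I$ with $\sigma$ fixed. Let $d_N=\mathrm{tr}(P_1^2)$ be the effective dimension. The non-zero singular values of $A_k$ are $\sqrt K$ times those of $P_k$. Hence $\rho_N^2\le K$, $\kappa_N\le1$ and $v_k=\sigma^2Kd_N$. By (5) and $\sum_kw_k^2\ge1/K$, we have $\xi_N^*\ge\sigma^2(d_N-K)$.

When $\xi_N=O(d_N)$, condition (2) requires $K^{1+3/G}=o(d_N)$, which is $K^4=o(d_N)$ for four moments. Theorem 3 requires only $K^2=o(d_N)$ under Condition 1, and $K\log K=o(d_N)$ under Conditions 2 and 3.

**Example 2 (condition (2) with $G\ge2$).** Take $p=1$, $N_k=1$, $\beta=1$ and standard normal errors. Let $x_1=1$, $x_k=\sqrt K$ for $k\ge2$, and $\lambda_k=x_k^2$. Then $\hat\beta_k=1/2+\varepsilon_k/(2x_k)$, $\kappa_N\le1/2$, and $R(W)\asymp K^2$ uniformly on $H$. The second expression in (2) is of order $K^{3-2G}$, so (2) holds for every $G\ge2$ as $K\to\infty$.

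On the event $\{\varepsilon_1>1,\varepsilon_2<0\}$, whose probability does not depend on $K$, we have $\hat\beta_2<1<\hat\beta_1$ and hence $\inf_HL(W)=0$. All $F_k$ are equal, so the Mallows estimate is the point of $[\min_k\hat\beta_k,\max_k\hat\beta_k]$ nearest to the pooled least squares estimate. Almost surely on this event, that point differs from 1. Thus $L(\hat W)>0$ and (1) fails.

The discrepancy arises in displays (A.9) and (A.10) of ZWZY, where the largest eigenvalue should be raised to the power $G$. The case $G=1$ is unaffected.

## 5. Concluding remarks

The worst-case expected excess loss of distributed Mallows averaging is asymptotically $\sigma^2K^2$, and an oracle loss of larger order guarantees optimality for every design. For normal errors that are homoscedastic within subsets, bounding the dissimilarity index lowers the worst case to order $\sigma^2K\log K$, but no further.

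The lower bounds use ill-conditioned designs, large coefficients and $p>N_k$, so particular designs may behave better. We have not determined whether (4) holds under a fourth moment condition alone. Ridge parameters chosen from the same responses are also outside our results.

## Appendix A. Proofs

We use four facts.

**(F1)** Under Condition 1, $\mathrm{Var}(\varepsilon^TS\varepsilon)\le2\tau^2\mathbf E\|S\varepsilon\|^2$ for every fixed square matrix $S$. Indeed, indexing the errors by $1,\dots,N$, the variance equals

$$\sum_iS_{ii}^2\mathrm{Var}(\varepsilon_i^2)+\sum_{i<j}(S_{ij}+S_{ji})^2\Omega_{ii}\Omega_{jj}\le2\tau^2\sum_{i,j}S_{ij}^2\Omega_{jj}.$$

**(F2)** Under Condition 2, let $g$ be the vector of all $g_{k,i}$. There are $c,C>0$, depending only on $M$, such that for $\|S\|\le c$ and every vector $u$,

$$\mathbf E\exp\{g^TSg-\mathrm{tr}\,S+u^Tg\}\le\exp\{C(\|S\|_F^2+\|u\|^2)\}.$$

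This follows by Cauchy–Schwarz from the exponential moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian bound for $u^Tg$.

**(F3)** Under Condition 3, the orthogonal projection of $g$ onto any $r$-dimensional subspace has a density bounded by $(C_0M)^r$, where $C_0$ is absolute (Rudelson and Vershynin, 2015, Theorem 1.1).

**(F4)** A real square matrix $T$ with eigenvalues $\nu_i$ satisfies $\prod_i(1+|\nu_i|^2)\le\det(I+TT^T)$ (Weyl, 1949).

### Proof of Lemma 1

Up to a term free of $W$, the criterion $HC(W)$ equals $L(W)-2\{\varepsilon^TA(W)Y-\mathrm{tr}(A(W)\Omega)\}$. It is quadratic in $W$, and the first order condition at $\hat W$ gives

$$HC(W)\ge HC(\hat W)+\|A(\hat W-W)Y\|^2,\qquad W\in H.$$

Hence $L(\hat W)-L(W)\le\psi(\hat W-W)$, and $\hat W-W\in\mathcal A$. □

### Proof of Theorem 1

The $k$th block of $A(a)Y$ is

$$f_k(a)=a_kP_k\varepsilon_k+a_kP_k\mu_k+\sum_{l\ne k}a_lX_k\hat\beta_l .$$

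Let $\Pi_k$ be the orthogonal projection of $\mathbb R^{N_k}$ onto the span of $P_k\mu_k$ and the vectors $X_k\hat\beta_l$, $l\ne k$. It has rank at most $K$ and is independent of $\varepsilon_k$. Put

$$S_k=(I-\Pi_k)P_k,\qquad \zeta_k=\varepsilon_k^TS_k\varepsilon_k-\mathrm{tr}(S_k\Omega_k),\qquad Z_k=\|S_k\varepsilon_k\|^2 .$$

Since $(I-\Pi_k)f_k(a)=a_kS_k\varepsilon_k$,

$$\begin{aligned}\psi(a)={}&\sum_k\{2\varepsilon_k^T\Pi_kf_k(a)-\|\Pi_kf_k(a)\|^2\}-2\sum_ka_k\mathrm{tr}(\Pi_kP_k\Omega_k)\\&+\sum_k(2a_k\zeta_k-a_k^2Z_k).\end{aligned}$$

The first term is at most $\sum_k\|\Pi_k\varepsilon_k\|^2$, whose expectation is at most $\sigma^2K^2$. The second is at most $4\sigma^2K$ on $\mathcal A$, because $\|P_k\|\le1$ and $\sum_k|a_k|\le2$.

For the third term, condition on $\Pi_k$ and let $m_k=\mathbf E(Z_k\mid\Pi_k)$. If $m_k=0$, then $\zeta_k=Z_k=0$ almost surely. Otherwise, since $|a_k|\le1$,

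$$2a_k\zeta_k-a_k^2Z_k\le\Big(2a_k\zeta_k-\frac{a_k^2m_k}2\Big)+\Big(\frac{m_k}2-Z_k\Big)_+\le\frac{2\zeta_k^2}{m_k}+\frac{(Z_k-m_k)^2}{2m_k}.$$

By (F1) and $\|S_k\|\le1$, both $\zeta_k^2$ and $(Z_k-m_k)^2$ have conditional expectation at most $2\tau^2m_k$. The right-hand side is free of $a$ and has expectation at most $5\tau^2$.

Adding the three bounds and using Lemma 1 and $\sigma\le\tau$ proves (3). Markov's inequality then gives $\mathcal E_N=O_p(K^2)$, which proves the last assertion. □

### Proof of Theorem 2

Set $\omega=1$ if Condition 3 holds, and $\omega=\log(e+\rho_N)$ otherwise. All constants in this proof depend only on $M$.

Bellec (2018) bounded exponential moments of the type below with an exponent inversely proportional to the squared operator norm. The next lemma uses a bound on the eigenvalues to avoid that loss.

**Lemma 2.** *Assume Condition 2. Let $B$ be an $N\times N$ matrix with all eigenvalues in $[-1,1]$ and $\|B\|\le2\rho_N$. Let $f=b+Bg$ for a fixed vector $b$. There are constants $c_1,c_2\in(0,1/2]$ such that, with $z=c_1/\omega$ and $\gamma=c_2\omega^{-3}(1+\rho_N^2)^{-1}$,*

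$$\mathbf E\exp\big[z^2\{2(g^Tf-\mathrm{tr}\,B)-\|f\|^2\}\big]\le\exp(-\gamma\,\mathbf E\|f\|^2).$$

*Proof.* For $0<z\le1/2$, put $T=zB$, $h_0=zb$ and $h=h_0+Tg$. Define

$$Q=(I+TT^T)^{-1},\qquad J=\log\det(I+TT^T),$$

$$d=\mathbf E(h^TQh)=h_0^TQh_0+\mathrm{tr}(I-Q),\qquad \Gamma=h_0^TQh_0+J\ge d .$$

The singular value decomposition of $T$ shows that $QT$, $T^TQT$ and $(I-Q)^2$ have operator norm at most 1 and squared Frobenius norm at most $\mathrm{tr}(I-Q)$. It also shows that $\|Qh_0\|^2$ and $\|T^TQh_0\|^2$ are at most $h_0^TQh_0$.

*Step 1: a trace inequality.* The eigenvalues $\nu_i$ of $T$ lie in $[-1/2,1/2]$. Apply the inequality $\log\det(SS^T)\le\mathrm{tr}(SS^T)-N$ to $S=Q^{1/2}(I\pm T)$. This gives

$$\pm2\,\mathrm{tr}(QT)\ge2\sum_i\log(1\pm\nu_i)-J\ge\pm2\,\mathrm{tr}\,T-2\sum_i\nu_i^2-J .$$

By (F4), $\sum_i\nu_i^2\le\frac54\sum_i\log(1+\nu_i^2)\le\frac54J$. Therefore

$$|\mathrm{tr}\,T-\mathrm{tr}(QT)|\le2J. \tag{A.1}$$

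*Step 2: the centred part.* The exponent in the lemma is $U-\|h\|^2/2$, where $U=2z(g^Th-\mathrm{tr}\,T)-\|h\|^2/2$. We have

$$2zg^T(I-Q)h\le\|h\|^2/2+2z^2g^T(I-Q)^2g .$$

Together with (A.1), this yields

$$U\le2z^2g^T(I-Q)^2g+2zg^TQh_0+2z\{g^TQTg-\mathrm{tr}(QT)\}+4zJ .$$

Apply (F2) with $S=4z^2(I-Q)^2+4zQT$ and $u=4zQh_0$, and note that $\mathrm{tr}\{(I-Q)^2\}\le\Gamma$. For all $z$ below a constant,

$$\mathbf Ee^{2U}\le\exp(C_1z\Gamma). \tag{A.2}$$

*Step 3: the negative quadratic part.* We claim that

$$\mathbf Ee^{-\|h\|^2}\le\exp(-c_3\Gamma/\omega). \tag{A.3}$$

For a small constant $\theta\in(0,1)$, (F2) gives

$$\mathbf Ee^{-\|h\|^2}\le\mathbf Ee^{-\theta h^TQh}\le\exp(-\theta d+4C\theta^2d)\le e^{-\theta d/2}. \tag{A.4}$$

We also have the elementary inequality

$$\log(1+s^2)\le\{1+\log(1+s^2)\}\frac{s^2}{1+s^2}. \tag{A.5}$$

Apply (A.5) to the singular values of $T$, which are at most $\rho_N$. It gives $\Gamma\le3d\log(e+\rho_N)$, so (A.4) proves the claim when $\omega=\log(e+\rho_N)$.

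Now assume Condition 3. Let $s_1,\dots,s_r$ be the singular values of $T$ exceeding $s_0=\max\{2,\pi(C_0M)^2\}$, and let $J_1=\sum_{j\le r}\log(1+s_j^2)$. Keep only the components of $h$ along the corresponding left singular vectors, and apply (F3) to the span of the corresponding right singular vectors. Integration gives

$$\mathbf Ee^{-\|h\|^2}\le\prod_{j\le r}\frac{C_0M\sqrt\pi}{s_j}\le\prod_{j\le r}s_j^{-1/2}\le e^{-J_1/6}.$$

By (A.5), $\Gamma\le J_1+\{1+\log(1+s_0^2)\}d$. Thus $\max(J_1/6,\theta d/2)$ is at least a constant multiple of $\Gamma$, and (A.3) holds with $\omega=1$.

*Step 4: conclusion.* Choose $c_1$ so small that (A.2) applies and $C_1c_1\le c_3/2$. By Cauchy–Schwarz, (A.2) and (A.3),

$$\mathbf Ee^{U-\|h\|^2/2}\le\exp\{-c_3\Gamma/(4\omega)\}.$$

Finally, $\Gamma\ge d\ge z^2\mathbf E\|f\|^2/(1+\rho_N^2)$. □

We now prove the theorem. Rescaling $Y$ leaves the $A_k$ unchanged, so we may take $\sigma=1$. Put

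$$B(a)=\Omega^{1/2}A(a)\Omega^{1/2},\qquad f(a)=\Omega^{1/2}A(a)Y=\Omega^{1/2}A(a)\mu+B(a)g .$$

Since $\|f(a)\|\le\|A(a)Y\|$,

$$\psi(a)\le\phi(a):=2\{g^Tf(a)-\mathrm{tr}\,B(a)\}-\|f(a)\|^2 .$$

The non-zero eigenvalues of $B(a)$ are those of $A(a)\Omega=\sum_ka_k\sigma_k^2A_k$. Moving the left factor $X$ to the right shows that they are also those of

$$\sum_ka_k\sigma_k^2D_k^{-1}X_k^TX_k .$$

Each $D_k^{-1}X_k^TX_k$ is symmetric with spectrum in $[0,1]$. For $a\in\mathcal A$, the eigenvalues of $B(a)$ therefore lie in $[-1,1]$. Also $\|B(a)\|\le2\rho_N$. Lemma 2 gives

$$\mathbf Ee^{z^2\phi(a)}\le e^{-\gamma q(a)},\qquad q(a):=\mathbf E\|f(a)\|^2=-\mathbf E\phi(a).$$

We pass to the supremum by a volume comparison of the kind used for universal portfolios by Blum and Kalai (1999). The function $q$ is a non-negative quadratic form, and $\mathcal A$ is convex with the origin in its interior. Hence $\mathcal U=\{a\in\mathcal A:q(a)\le K\}$ has positive volume $|\mathcal U|$, and

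$$\{a\in\mathcal A:q(a)\le y\}\subset(1+y/K)^{1/2}\,\mathcal U,\qquad y\ge0 .$$

Using $\gamma\le1$ and $(1+x/K)^{K/2}\le e^{x/2}$, we obtain

$$\mathbf E\int_{\mathcal A}e^{z^2\phi(a)}da\le|\mathcal U|\int_0^\infty e^{-x}\Big(1+\frac{x}{\gamma K}\Big)^{K/2}dx\le2\gamma^{-K/2}|\mathcal U|. \tag{A.6}$$

Let $a^*$ maximise $\phi$ on $\mathcal A$, and let $\bar\phi$ be the average of $\phi$ over $\mathcal U$, so that $\mathbf E\bar\phi\ge-K$. The function $\phi$ is concave, and $(a^*+\mathcal U)/2\subset\mathcal A$. By concavity and Jensen's inequality,

$$\int_{\mathcal A}e^{z^2\phi(a)}da\ge2^{-K}|\mathcal U|\exp\big[z^2\{\phi(a^*)+\bar\phi\}/2\big].$$

Take logarithms and expectations, and apply Jensen's inequality with (A.6). The result is

$$\mathbf E\phi(a^*)\le K+z^{-2}\{2(K+1)\log2+K\log(1/\gamma)\}\le C\omega^2K\log(e+\rho_N).$$

Lemma 1 and Markov's inequality complete the proof. □

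### Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $\xi_N^*/\inf_HL(W)=O_p(1)$. Let $W^*$ attain $\xi_N^*$, and put

$$b^*=\sum_kw_k^*b_k,\qquad V=(I-\Pi)A(W^*),\qquad \eta=b^*+V\varepsilon .$$

Then $\mathbf E\|\eta\|^2=\|b^*\|^2+\mathbf E\|V\varepsilon\|^2=\xi_N^*$. Since $V^Tb_k=0$,

$$U_k:=\eta^T(A_kY-\mu)=b^{*T}b_k+b^{*T}A_k\varepsilon+\varepsilon^TA_k^TV\varepsilon .$$

Independence of the subsets and the first order condition at $W^*$ give

$$\mathbf EU_k=b^{*T}b_k+w_k^*v_k^*\ge\xi_N^* .$$

In case (i), (F1) yields $\mathrm{Var}(U_k)\le4\tau^2\|A_k\|^2\xi_N^*$. By Chebyshev's inequality,

$$\mathbf P\Big(\min_kU_k<\xi_N^*/2\Big)\le16\tau^2K^2\kappa_N/\xi_N^*\to0 .$$

In case (ii), write $U_k-\mathbf EU_k=g^TSg-\mathrm{tr}\,S+u^Tg$, with $S=\Omega^{1/2}A_k^TV\Omega^{1/2}$ and $u=\Omega^{1/2}A_k^Tb^*$. Here $\|S\|\le\sigma^2\rho_N^2$ and $\|S\|_F^2+\|u\|^2\le\sigma^2\rho_N^2\xi_N^*$. By (F2) and Chernoff's bound, the same probability is at most $K\exp\{-c'\xi_N^*/(\sigma^2\rho_N^2)\}$ for a constant $c'>0$. This also tends to zero.

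On the event $\min_kU_k\ge\xi_N^*/2$, every $W\in H$ satisfies

$$\|\eta\|\sqrt{L(W)}\ge\sum_kw_kU_k\ge\xi_N^*/2 .$$

On this event, therefore, $\xi_N^*/\inf_HL(W)\le4\|\eta\|^2/\xi_N^*=O_p(1)$. □

### Proof of Theorem 4

The upper bounds follow from Theorem 1 with $\tau^2=3$ and from Theorem 2 with $\rho_N\le K\sqrt\kappa$. For the lower bounds, we construct models in which adjusting one weight fits most of the noise in $n$ observations.

*Step 1: the observations.* Fix $m=K-2$, an integer $1\le n\le K-3$, and $t\ge2$. There are three kinds of observations.

- Each subset $k$ contains one *anchor*, with error $e_k$.
- There are $m$ *chains* of $n$ observations. Observation $i$ of chain $j$ has error $e_{ij}$ and belongs to subset $\pi_j(i)$, the $i$th smallest element of $\{1,\dots,n+1\}\setminus\{j\}$.
- Subset $K$ contains one *extra* observation, with response $y_*$.

A subset contains at most one member of each chain. Subsets $j$, $K-1$ and $K$ contain no member of chain $j$.

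Define $\bar W\in H$ by

$$\bar w_k=\frac1{n+2}\quad(k\le n+1),\qquad \bar w_k=\frac1{(n+2)(K-n-1)}\quad(k>n+1).$$

Let $\Lambda$ be the lower triangular $n\times n$ matrix with $\Lambda_{ii}=1$ and $\Lambda_{il}=-(n+1)t^{i-l}$ for $i>l$. For a positive integer $r$, put

$$c_j(W)=r\Big(\frac{w_j}{\bar w_j}-\frac{w_{K-1}}{\bar w_{K-1}}\Big),\qquad j=1,\dots,m .$$

We shall approximate the following target for the entries of $\hat\mu(W)-\mu$:

$$\begin{cases}\sum_kw_ke_k&\text{at every anchor},\\[2pt] \sum_l\Lambda_{il}w_{\pi_j(l)}e_{lj}+c_j(W)t^i&\text{at observation }i\text{ of chain }j,\\[2pt] -\sqrt\ell&\text{at the extra observation}.\end{cases} \tag{A.7}$$

*Step 2: realisation by ridge regressions.* Let $G_\theta$ be the symmetric matrix with entries $\Lambda_{il}\theta^l$ for $i\ge l$. After scaling to unit diagonal, its entries below the diagonal are $\Lambda_{il}\theta^{(l-i)/2}$. It is therefore positive definite for large $\theta$. Moreover,

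$$\Lambda_\theta:=G_\theta\,\mathrm{diag}(\theta^{-1},\dots,\theta^{-n})\to\Lambda\qquad(\theta\to\infty).$$

Take $p=mn+2$, and split $\mathbb R^p$ orthogonally into $m$ copies of $\mathbb R^n$ and the spans of two unit vectors $u_0$ and $u_*$. Give chain $j$ covariates $x_{1j},\dots,x_{nj}$ in the $j$th copy, with Gram matrix $G_\theta$.

The chain covariates are linearly independent, so their span contains vectors $u_1,\dots,u_K$ such that

$$x_{ij}^Tu_k=c_j(W_k^0)t^i\qquad\text{for all }i,j,k .$$

We have $c_j(W_k^0)=0$ unless $k\in\{j,K-1\}$. Hence $u_k$ is orthogonal to every chain covariate in subset $k$.

For $\delta>0$, give anchor $k$ the covariate $u_0+\delta u_k$, and give the extra observation the covariate $\delta^2u_*$. Set

$$N_k\lambda_k=\delta^2,\qquad \beta=\delta^{-1}u_0+\delta^{-2}\sqrt\ell\,u_* .$$

The mean is $1/\delta$ at the anchors, zero on the chains and $\sqrt\ell$ at the extra observation. The covariate vectors within each subset are mutually orthogonal, so

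$$\hat\beta_k=\sum_{s\text{ in subset }k}\frac{x_sy_s}{\|x_s\|^2+\delta^2}. \tag{A.8}$$

Let $\delta\to0$ with $r$ and $\theta$ fixed. By (A.8), the columns of $A_k$ indexed by subset $k$ have the following limits.

- The anchor column tends to the indicator vector of the anchors.
- The column of observation $l$ of chain $j$ tends to the $l$th column of $\Lambda_\theta$, placed on chain $j$.
- The column of the extra observation tends to zero.

The anchor contributes $\delta^{-1}u_0+u_k+O(\delta)$ to $\mathbf E\hat\beta_k$. Consequently, $b_k=A_k\mu-\mu$ tends to zero at the anchors, to $c_j(W_k^0)t^i$ on the chains, and to $-\sqrt\ell$ at the extra observation.

For each $r$, choose $\theta$ large and then $\delta$ small. We obtain a model in which $\hat\mu(W)-\mu$ is within distance $(1+\|\varepsilon\|)/r$ of (A.7), for all $W\in H$ and all $\varepsilon$. These models have the same $N$, and we use the same error vector for all of them.

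As $r\to\infty$, each $A_k$ converges to a matrix with trace at most $m+1$, whose non-zero columns have disjoint supports. The anchor column has squared norm $K$. Chain columns occur only for $k\le n+1$ and have squared norm at most $(n+1)^2t^{2n}$. Since $n+1\le2^n$,

$$\lim_{r\to\infty}F_k\le K,\qquad \lim_{r\to\infty}\kappa_N\le1+(8t^2)^n/K^2. \tag{A.9}$$

*Step 3: the oracle.* At $W_K^0$, the target (A.7) has squared norm $\ell+Ke_K^2$. At every $W$, its extra coordinate contributes $\ell$. Thus, for each fixed $\varepsilon$ and as $r\to\infty$,

$$\ell-o(1)\le\inf_HL(W)\le\ell+Ke_K^2+o(1),\qquad \ell-o(1)\le\xi_N\le\ell+K+o(1). \tag{A.10}$$

*Step 4: the Mallows weights.* Fix $\varepsilon$, and put

$$\alpha_j=\frac{n+1}{n+2}\sum_{l=1}^nt^{-l}e_{lj},\qquad W_r=\bar W+\frac1r\sum_{j=1}^m\alpha_j\bar w_j(W_j^0-W_K^0).$$

Then $W_r\in H$ for large $r$, $W_r\to\bar W$, and $c_j(W_r)=\alpha_j$. By (A.7), the residual $Y-\hat\mu(W_r)$ at observation $i$ of chain $j$ converges to

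$$\frac{n+1}{n+2}\sum_{l\le i}t^{i-l}e_{lj}-\alpha_jt^i=-\frac{n+1}{n+2}\sum_{l>i}t^{i-l}e_{lj}.$$

Together with (A.9), this gives $HC(\hat W)\le HC(W_r)\le y_*^2+Z+o(1)$, where

$$Z=2K+\sum_k\Big(e_k-\sum_l\bar w_le_l\Big)^2+\sum_{i,j}\Big(\sum_{l>i}t^{i-l}e_{lj}\Big)^2,\qquad \mathbf EZ\le4K+\frac{mn}{t^2-1}.$$

The residual at the extra observation tends to $y_*$ uniformly in $W$, and the Mallows penalty is non-negative. The residual sum of squares of $\hat W$ on the chains is therefore at most $Z+o(1)$.

Let $\chi^2=\sum_{i,j}e_{ij}^2$, a chi-square variable with $mn$ degrees of freedom. The triangle inequality on the chains gives

$$\liminf_{r\to\infty}L(\hat W)\ge\ell+(\chi-\sqrt Z)_+^2. \tag{A.11}$$

*Step 5: choice of $n$ and $t$.* For (i), take $n=K-3$ and $t=K$, so that $\mathbf EZ\le5K$. Combine (A.10) and (A.11) with Fatou's lemma, the inequality $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, and Cauchy–Schwarz. We obtain

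$$\liminf_{r\to\infty}\mathbf E\,\mathcal E_N\ge mn-2\sqrt{5Kmn}-K\ge K^2-6K-2\sqrt5K^{3/2}\ge K^2-8K^{3/2}.$$

For (iii), take $t=10$ and

$$n=\min\big\{K-3,\ \lfloor\log(K\kappa)/\log800\rfloor\big\}.$$

For finite $\kappa$, the limit of $\kappa_N$ in (A.9) is at most $1+\kappa/K<\kappa$. The models thus belong to $\mathcal M(K,\kappa)$ for large $r$.

As $K\to\infty$, we have $n\to\infty$ uniformly in $\kappa\ge2$. Hence, for $K$ above an absolute constant,

$$mn\ge\Delta/7,\qquad \mathbf EZ\le mn/90,\qquad \mathbf P\big(\chi<\tfrac56\sqrt{mn}\big)\le\tfrac1{10}.$$

Also $\mathbf P(Z>mn/9)\le1/10$ by Markov's inequality, and $\mathbf P(e_K^2>4)\le1/20$. With probability at least $3/4$, we therefore have both $e_K^2\le4$ and

$$(\chi-\sqrt Z)_+^2\ge mn/4\ge\Delta/28 .$$

By (A.10), (A.11) and Fatou's lemma, the model with a sufficiently large $r$ satisfies (iii).

Finally, enlarge $K_0$ so that $\Delta/30-5K\ge\Delta/40$. Since $\mathcal E_N\ge0$, part (iii) gives $\mathbf E\,\mathcal E_N\ge\Delta/80$, which completes (ii). □
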